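# Every Metric Can Be Completed from a Linear Number of Random Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning algorithms start from a distance matrix, and often most of that matrix is missing. Low rank matrix completion can fill in Euclidean distances, but a general metric has full rank. Shortest paths apply to every metric, but with $O(n)$ random entries they can be wrong by a factor of order $\log n$ almost everywhere.

In this paper we determine how well an arbitrary metric on $n$ points can be recovered from uniformly random entries. With $\lambda$ observed entries per row on average, we recover all but an $O(\log\lambda/\lambda)$ fraction of the distances within a factor of 3. The factor 3 cannot be improved even when half of the matrix is observed. The fraction is optimal up to $\log\lambda$, even among algorithms that choose their entries adaptively. We also recover every distance up to an additive error given by nearest neighbor radii, with the optimal constant and the optimal order of neighborhood size. Both results tolerate corrupted entries. In polynomial time we obtain the factor 3 outside an $O(\log\lambda/\sqrt\lambda)$ fraction, and we give low-degree evidence that the square root is necessary.

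## I. Introduction

Isomap [2] and many other methods for dimension reduction and clustering see a data set only through its pairwise distances. When most of the distances are unknown, the first task is to supply them. Gilbert and Sonthalia [1] point out that useful metrics are often not Euclidean, so that low rank methods do not apply. They suggest running all pairs shortest paths (APSP) on the known entries, and they leave the completion of a general metric as a problem for further study.

A simple example shows the difficulty. Let all distances between $n$ points equal 1, and reveal each with probability $\lambda/n$, where $\lambda\ge2$. The expected number of revealed paths with at most $h$ edges between two given points is at most $2\lambda^h/n$. Hence APSP overestimates almost every distance by a factor of at least $\log n/(2\log\lambda)$. Yet its output is a metric that agrees with everything we saw. To do better, we must use the randomness of the sample together with the triangle inequality. We show that nothing else is needed.

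### A. Problem Set Up

Let $d$ be an arbitrary metric on $V=\{1,\dots,n\}$, with zero distances allowed. Let $Y$ be a real symmetric matrix with zero diagonal that differs from $d$ in at most $b$ entries of each row. The case $b=0$ is pure completion. After $d$ and $Y$ are fixed, each unordered pair is observed independently with known probability $p$, and we see $Y$ on the observed pairs. We write $\lambda=np$ and assume $\lambda\ge2$. This combines the third and fourth scenarios of [1].

An estimate $D$ is **$\alpha$-accurate** at $(x,y)$ if
$$d(x,y)\le D(x,y)\le\alpha\,d(x,y).$$

Let $r_k(x)$ be the $k$th smallest entry in row $x$ of $d$, with $r_k=\infty$ for $k>n$. Thus $r_k(x)$ is the radius of the $k$ nearest neighbors of $x$. Fewer than $k$ points $y$ have $d(x,y)<r_k(x)$. Also, $r_k(x)\le r_k(y)+d(x,y)$.

### B. Previous work

**Matrix completion.** The methods of [3], [4] require low rank. Chatterjee [5] treats distance matrices from a compact metric space, with an additive mean square error that depends on covering numbers. These results give no multiplicative guarantee for a general metric.

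**Landmarks.** Suppose that we may choose which entries to read. We can then read the full rows of a few landmarks and route each pair through a landmark near one endpoint. This is 3-accurate on most pairs, and routing through a landmark near each endpoint is 5-accurate. These ideas, and the allowance of a small fraction of failed pairs, come from Thorup and Zwick [6], Kleinberg, Slivkins and Wexler [7], and Chan, Dinitz and Gupta [8]. The closest earlier result is in [7], which also handles polylogarithmically many random measurements per point when the metric is doubling. In our problem no full row is available. For $p\ll n^{-1/2}$, a typical pair does not even have a common observed neighbor.

**Noisy distances.** Fefferman, Ivanov, Lassas and Narayanan [9], Fefferman, Marty and Ren [10], and Huang, Jiradilok and Mossel [11], [12] recover distances from noisy and incomplete observations. They allow noise in every entry, which we do not. They assume a manifold or lower bounds on the mass of balls, and their errors are additive.

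**Metric repair.** Sparse metric repair [13], [14] changes few entries so as to restore the triangle inequality. Its approximation guarantees concern the number of changes and not the distance to the true metric. See [15] for a recent empirical study.

To our knowledge, no constant factor guarantee was known for general metrics from $n^{1+o(1)}$ random entries.

### C. Our approach and contributions

We split the observations. From one part we fit a full matrix, called a sketch. Its individual entries may be wrong, but on every large set of columns, almost every row has the right distribution of values. From the other part we take a few near neighbors of each point. We then estimate a distance by a median of sketch entries over these neighbors.

- **Most pairs.** For $k$ of order $b+p^{-1}\log\lambda$, all but $kn$ pairs satisfy $d\le D\le d+2\min\{r_k(x),r_k(y)\}$ (Theorem 1). This is the landmark guarantee, obtained without landmarks.
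- **All pairs.** For $k$ of order $b+p^{-1}\log n$, we output a metric with $d\le D^*\le d+2r_k(x)+2r_k(y)$ everywhere (Theorem 1).
- **Optimality.** Both constants are best possible. The term $p^{-1}\log n$ has the optimal order, and $p^{-1}\log\lambda$ is optimal up to the logarithm (Theorem 4).
- **Running time.** The sketch for Theorem 1 uses exhaustive search. Polynomial time suffices once $k$ is of order $n\log\lambda/\sqrt\lambda$ (Theorem 2), and a low-degree bound indicates that this exponent is optimal (Theorem 5). With a larger constant factor, the exponent can be brought arbitrarily close to the statistical limit (Theorem 3).

Several ingredients have precedents. Approximating a matrix on all large rectangles is the idea of weak regularity [16]. A global fit followed by a vote on fresh edges is standard in community detection [17]. Medians over a neighborhood are used against corrupted distances in [18].

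Section II gives background. Section III presents the algorithm and its analysis, and Section IV proves the lower bounds.

## II. Background

Throughout, $C$ and $c$ are positive absolute constants, and $\delta=1/20$. When we count failed pairs, we count ordered pairs.

### A. Masks

A **mask** is an $n\times n$ matrix of independent Bernoulli$(q)$ entries, where $1-(1-q)^6=p$. Note that $p/6\le q\le p$.

We can simulate three independent masks $A,B,R$ so that $Y_{xz}$ is known wherever one of them is 1. Each unordered pair has six mask entries. If the pair is unobserved, set all six to zero. Otherwise, draw six independent Bernoulli$(q)$ variables conditioned on not all being zero. The diagonal of $Y$ is known, so diagonal mask entries are drawn freely.

### B. Sketches

We use arrays $M=(M_{xz})$ whose entries are probability distributions on $\mathbb R\cup\{+\infty\}$. An ordinary matrix is an array of point masses. For $T,S\subseteq V$, let $M_{T,S}$ be the average of $M_{xz}$ over $T\times S$, and write $M_{x,S}$ when $T=\{x\}$. Let
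$$\|\mu-\nu\|_K=\sup_{t\in\mathbb R}\big|\mu(-\infty,t]-\nu(-\infty,t]\big|.$$
This bounds the difference of the masses on every open or closed half-line.

**Definition 1.** $M$ is a **$u$-sketch** of $Y$ if, for every $S\subseteq V$ with $|S|\ge u$, at most $u$ rows $x$ have $\|M_{x,S}-Y_{x,S}\|_K>\delta$.

### C. Concentration

Besides the Chernoff bounds, we use the following results. Matrix norms are operator norms, and $\circ$ is the entrywise product.

**Lemma 1** (Bernstein; Hoeffding [19]). Let $0<\eta\le1$.

1. For independent Bernoulli$(q)$ variables $B_1,\dots,B_m$,
$$\Pr\Big[\max_{j\le m}\Big|\sum_{i\le j}(B_i-q)\Big|>\eta qm\Big]\le2e^{-\eta^2qm/3}.$$
2. Given a list of numbers in $[0,1]$, the mean of a uniformly random $s$-subset exceeds the mean of the list by more than $\eta$ with probability at most $e^{-2\eta^2s}$.

**Lemma 2** (Keshavan, Montanari and Oh [4]; see also [20]). Suppose $nq\ge C$. Let $\tilde B$ be the mask $B$ after zeroing every row and column with more than $2nq$ ones. For each fixed $W\in\{\pm1\}^{n\times n}$, with probability at least $1-n^{-3}$,
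$$\|q^{-1}\tilde B\circ W-W\|\le C\sqrt{n/q}.$$

**Lemma 3** (Matrix Bernstein [21]). Consider a matrix with at most $n^3$ rows and columns and independent centered entries bounded by $a$. Suppose the variances in each row and in each column sum to at most $v$. With probability at least $1-n^{-4}$, its norm is at most $C(\sqrt{v\log n}+a\log n)$.

## III. Metric completion

**Algorithm 1: Median-Complete$(k)$**

1. Form the masks $A,B,R$. Set $u=\lfloor\delta k/8\rfloor$ and $s=\lceil qk/4\rceil$.
2. Using only the entries selected by $A$ and $B$, compute a $u$-sketch $M$ of $Y$.
3. For each $y$, sort the points $z$ with $R_{yz}=1$ by $Y_{yz}$, breaking ties by index. Let $Z_y$ be the first $s$ points, and let $\rho_y$ be the value of $Y_{yz}$ at the next one.
4. Set $F(x,y)=\operatorname{median}(M_{x,Z_y})+\rho_y$ and $D(x,y)=\min\{F(x,y),F(y,x)\}$.
5. For $x<y$, set $G(x,y)=\operatorname{median}(M_{Z_x,Z_y})+\rho_x+\rho_y$. If $b=0$, overwrite $G$ with the observed value on each observed pair. Set $D^*=\mathrm{APSP}(G)$.

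If row $y$ of $R$ has at most $s$ ones, we take $Z_y=\{y\}$ and $\rho_y=0$. Negative values of $F$ and $G$ are replaced by zero.

Let us first describe the idea when $b=0$. If $S$ is a neighborhood of $y$ of radius $\rho$, every entry of row $x$ on $S$ lies within $\rho$ of $d(x,y)$. We do not know $S$, but the sketch is valid for all large sets at once, so it is valid for $S$. We do know a small random subset $Z_y$ of $S$. The distances from $x$ to $Z_y$ are usually all missing, but the sketch has a value at each of them. Since $Z_y$ is independent of the sketch, these values are a fair sample.

### A. Theory Result

We first show that the data determine a sketch. Let $C_0$ be a large constant, and let $u$ be an integer with
$$C_0\,p^{-1}\log\lambda\le u\le n.\tag{1}$$
Since $p^{-1}=n/\lambda$ and $2\le\lambda\le n$, condition (1) implies that $\lambda$ and $n$ are large, that $n/u\le\lambda$, and that $u\ge(C_0/2)\log n$.

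Say that a mask $B$ **represents** a real matrix $W$ if, for every $S$ with $|S|\ge u$, at most $u/2$ rows $x$ violate
$$\sup_t\Big|\frac1{q|S|}\sum_{z\in S}B_{xz}\mathbf 1[W_{xz}\le t]-W_{x,S}(-\infty,t]\Big|\le\frac\delta4.\tag{2}$$

**Lemma 4.** Under (1), $B$ represents $Y$ with probability at least $1-n^{-2}$. On this event, a $u$-sketch of $Y$ can be computed from the entries selected by $B$.

*Proof.* Fix $S$ of size $m\ge u$ and a row $x$. Sort $S$ by $Y_{xz}$ and apply Lemma 1(1). Since $pm$ is large, (2) fails with probability at most $e^{-cpm}$.

The rows are independent. There are at most $(e\lambda)^m$ choices of $S$ and at most $(2e\lambda)^u$ choices of $\lceil u/2\rceil$ rows. So $B$ fails to represent $Y$ with probability at most
$$\sum_{m=u}^n(2e\lambda)^{2m}e^{-cpum/2}\le\sum_{m=u}^ne^{-cpum/4}\le n^{-2}.$$
Here we used $pu\ge C_0\log\lambda$ and then $m\ge(C_0/2)\log n$.

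Now search for any real matrix $M$ that agrees with $Y$ on $B$ and is represented by $B$. The search is finite, because (2) depends only on the weak ordering of the entries in each row. It succeeds because $Y$ is a candidate.

The sum in (2) is the same for $M$ and for $Y$. Hence, for each $S$ with $|S|\ge u$, all but $u$ rows have $\|M_{x,S}-Y_{x,S}\|_K\le\delta/2$. ∎

**Theorem 1.** Let $k$ be an integer with $C(b+p^{-1}\log\lambda)\le k\le n$. For every $d$ and $Y$, the following hold with probability at least $1-1/n$.

**(a)** All but $kn$ pairs satisfy
$$d(x,y)\le D(x,y)\le d(x,y)+2\min\{r_k(x),r_k(y)\}.$$
In particular, $D$ is 3-accurate at all but $2kn$ pairs.

**(b)** If also $k\ge Cp^{-1}\log n$, then the metric $D^*$ satisfies, for all $x,y$,
$$d(x,y)\le D^*(x,y)\le d(x,y)+2r_k(x)+2r_k(y).$$
In particular, it is 5-accurate whenever $d(x,y)\ge\max\{r_k(x),r_k(y)\}$. If $b=0$, it agrees with every observed entry.

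*Proof.* For large $C$, the integer $u$ satisfies (1), and $b\le\delta u$. We use only that step 2 succeeds with probability at least $1-1/(2n)$. Condition on $A$, $B$ and on its success. The remaining randomness is $R$, whose rows are independent.

**Neighborhoods.** Sort all of $V$ by $Y_{yz}$, breaking ties by index. Let $S_y$ be the set of points that precede the $(s+1)$st point selected by row $y$ of $R$. Given $S_y$, the set $Z_y$ is a uniformly random $s$-subset of $S_y$.

Call $y$ *regular* if $S_y$ is defined and $k/8\le|S_y|\le k/2$. Apply the Chernoff bounds to the first $\lceil k/8\rceil$ and the first $\lfloor k/2\rfloor$ positions. This shows that $y$ is regular with probability at least $1-2e^{-cpk}$.

Suppose $y$ is regular. At least $k-b\ge k/2+1$ entries in row $y$ of $Y$ are at most $r_k(y)$. Hence
$$\rho_y\le r_k(y).\tag{3}$$
Moreover, all but $b\le\delta|S_y|$ points $z\in S_y$ have $d(y,z)=Y_{yz}\le\rho_y$.

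**Part (a).** Fix a regular $y$ and condition on $S_y$. Exclude the at most $u$ rows on which the sketch fails for $S_y$. By symmetry, $V\times S_y$ contains at most $b|S_y|$ corrupted entries. So we may also exclude the at most $b/\delta\le u$ rows with more than $\delta|S_y|$ corrupted entries in $S_y$.

Let $x$ be any other row, and let
$$J=[\,d(x,y)-\rho_y,\ d(x,y)+\rho_y\,].$$
If $z\in S_y$ and neither $(y,z)$ nor $(x,z)$ is corrupted, the triangle inequality gives $Y_{xz}\in J$. Thus $Y_{x,S_y}(J)\ge1-2\delta$. It follows that $M_{x,S_y}$ has mass at most $3\delta$ on each side of $J$.

By Lemma 1(2), except with probability $2e^{-2\delta^2s}$, the distribution $M_{x,Z_y}$ has mass at most $4\delta<1/2$ on each side of $J$. Its median then lies in $J$, and (3) gives
$$d(x,y)\le F(x,y)\le d(x,y)+2r_k(y).\tag{4}$$

For each $y$, let $X_y$ be the number of $x$ that violate (4). Since $pk\ge C\log\lambda$,
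$$\mathbb EX_y\le2u+4ne^{-cpk}\le2u+n/\lambda\le3u.$$
The variables $X_y/n$ are independent and lie in $[0,1]$. By the Chernoff bound, $\sum_yX_y\le6un$ except with probability $e^{-u}\le n^{-2}$.

Hence all but $12un\le kn$ pairs satisfy (4) in both orientations, which proves the first claim. Fewer than $kn$ pairs have $d(x,y)<r_k(y)$, which proves the second.

**Part (b).** Now $pk\ge C\log n$, so all points are regular except with probability $n^{-2}$. Fix $x<y$, and condition on $S_x$ and $S_y$, with both points regular. Let $J$ be the interval with center $d(x,y)$ and radius $\rho_x+\rho_y$.

For $(z,z')\in S_x\times S_y$, we have $Y_{zz'}\in J$ unless one of $(x,z)$, $(y,z')$, $(z,z')$ is corrupted. Therefore $Y_{S_x,S_y}(J)\ge1-3\delta$.

The rows on which the sketch fails for $S_y$ form at most a fraction $u/|S_x|\le\delta$ of $S_x$. Hence
$$\|M_{S_x,S_y}-Y_{S_x,S_y}\|_K\le2\delta,$$
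and $M_{S_x,S_y}$ has mass at most $5\delta$ on each side of $J$.

Apply Lemma 1(2) to replace $S_x$ by $Z_x$. Then, given $Z_x$, apply it to replace $S_y$ by $Z_y$. Except with probability $4e^{-2\delta^2s}\le n^{-4}$, the distribution $M_{Z_x,Z_y}$ has mass at most $7\delta<1/2$ on each side of $J$. By a union bound, all $x<y$ satisfy
$$d(x,y)\le G(x,y)\le d(x,y)+2r_k(x)+2r_k(y).$$
Since $d$ is a metric, $d\le D^*\le G$. When $b=0$, we have $G=d$ on the observed pairs, so $D^*=d$ there. The failure probabilities sum to at most $1/n$. ∎

The parameters can be read as follows.

- *The number of entries.* For $\varepsilon\le1/2$, a total of $O(n\varepsilon^{-1}\log(1/\varepsilon))$ random entries gives the factor 3 on a $1-\varepsilon$ fraction of pairs. Neither the dimension nor the range of the distances appears.
- *The corruption.* The same conclusion holds with $c\varepsilon n$ corrupted entries in every row.
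- *The geometry.* The error shrinks with the neighborhoods. For a random sample from a compact $m$-dimensional manifold with density bounded below, the radii in part (b) are $O((k/n)^{1/m})$ with high probability. When $b=0$, all distances are then recovered to within $O((\log n/\lambda)^{1/m})$.

The matrix $D$ need not be a metric. We can make it one at some cost in the number of failed pairs.

**Corollary 1.** Let $b=0$. There is an estimator whose output is a metric that agrees with all observed entries and is 3-accurate outside an expected $O(\sqrt{\log\lambda/\lambda})$ fraction of pairs.

*Proof.* Take $k=\lceil Cp^{-1}\log\lambda\rceil$. We may assume $k\le n$, since otherwise any completion will do. Let $T$ exceed all entries of $D$ and all observed entries.

For a symmetric set $X$ of at most $kn$ pairs, let $\pi_X$ be the shortest path metric for the following weights. Observed pairs keep their values, other pairs in $X$ have weight $T$, and the rest have weight $D$. Let $\mathcal X$ be the finite family of sets $X$ for which $\pi_X$ agrees with the observations. If it is empty, output any completion.

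Suppose Theorem 1(a) holds, and let $X^*=\{D<d\}$. All weights for $X^*$ dominate the metric $\min\{d,T\}$. Hence $\pi_{X^*}\ge\min\{d,T\}$ and $X^*\in\mathcal X$.

If $X,X_1,\dots,X_j$ are i.i.d. from any distribution on $\mathcal X$, then at each pair $\pi_X>\max_i\pi_{X_i}$ with probability at most $1/(j+1)$, by symmetry. By the minimax theorem, there is one distribution on tuples $(X_1,\dots,X_j)$ such that, for every $X\in\mathcal X$, this happens at no more than $n^2/(j+1)$ pairs in expectation.

Draw such a tuple and output $\max_i\pi_{X_i}$. A maximum of metrics is a metric, and this one agrees with the observations. It is 3-accurate at any pair outside $\bigcup_iX_i$ where it is at least $\pi_{X^*}$ and $D$ is 3-accurate. Including the event that Theorem 1 fails, the expected number of failed pairs is at most
$$n^2/(j+1)+(j+2)kn+n.$$
Take $j=\lceil\sqrt{n/k}\rceil$. ∎

### B. Polynomial time

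Only step 2 of Algorithm 1 is slow. We replace the search by a semidefinite program. Distances may occur at many scales, so each row gets its own thresholds.

**Cells.** Call row $x$ *heavy* if it has more than $2\lambda$ ones in $A$. Let $L=\lceil\log_2(2\lambda+1)\rceil$. List the values of row $x$ selected by $A$ as $t_{x1}\le t_{x2}\le\cdots$, keeping only $\lfloor2\lambda\rfloor$ of them if the row is heavy. Pad the list with $+\infty$ to length $2^L$, and set $t_{x0}=-\infty$. The *cells* $(t_{x,i-1},t_{xi}]\cap\mathbb R$, some of which may be empty, partition $\mathbb R$.

**The program.** For $h=0,\dots,L$, divide $\{1,\dots,2^L\}$ into $2^h$ equal consecutive blocks $I$. For an array $w=(w_{xzi})$, let $H_h(w)$ be the matrix with entry $\sum_{i\in I}w_{xzi}$ in row $(x,I)$ and column $z$. Define
$$w^Y_{xzi}=\mathbf 1[Y_{xz}\text{ lies in cell }i\text{ of row }x],\qquad \hat w_{xzi}=q^{-1}\tilde B_{xz}\,w^Y_{xzi}.$$
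The array $\hat w$ is known. Solve, to additive error 1,
$$\min_w\ \max_h\|H_h(w-\hat w)\|\quad\text{subject to}\quad w_{xzi}\ge0,\ \ \sum_iw_{xzi}\le1.\tag{5}$$
This takes polynomial time. Let $M_{xz}$ put mass $w_{xzi}$ at $t_{xi}$ and its remaining mass at $+\infty$.

**Lemma 5.** Assume (1). Suppose that $A$ represents $Y$, that at most $u/4$ rows are heavy, and that $\max_h\|H_h(w^Y-\hat w)\|\le\tau$ with $\tau\ge1$. Then, for every $S$ with $|S|\ge u$, the number of rows with $\|M_{x,S}-Y_{x,S}\|_K>\delta$ is at most
$$\frac{3u}4+\frac{36(L+1)^2\tau^2}{\delta^2|S|}.$$
The two hypotheses on $A$ hold with probability at least $1-2n^{-2}$.

*Proof.* Since $w^Y$ is feasible, $\|H_h(w-w^Y)\|\le3\tau$ for every $h$. Let
$$e_x=\max_i\Big|\frac1{|S|}\sum_{z\in S}\sum_{i'\le i}(w-w^Y)_{xzi'}\Big|.$$
Each prefix $\{1,\dots,i\}$ is a disjoint union of blocks, with at most one from each level. By the triangle inequality in $\ell_2$,
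$$\Big(\sum_xe_x^2\Big)^{1/2}\le\sum_{h=0}^L\frac{\|H_h(w-w^Y)\mathbf 1_S\|_2}{|S|}\le\frac{3(L+1)\tau}{\sqrt{|S|}}.$$
So at most $36(L+1)^2\tau^2/(\delta^2|S|)$ rows have $e_x>\delta/2$. Exclude these rows, the heavy rows, and the at most $u/2$ rows that violate (2) for $A$ and $S$.

Take a remaining row $x$ and a real $t$. Let $i$ be the last index with $t_{xi}\le t$. Then $M_{x,S}(-\infty,t]$ is within $\delta/2$ of $Y_{x,S}(-\infty,t_{xi}]$. The mask $A$ selects no value of row $x$ in $(t_{xi},t]$, so (2) gives
$$Y_{x,S}(t_{xi},t]\le\delta/2.\tag{6}$$
This proves the bound.

Finally, rows are heavy independently, each with probability at most $e^{-\lambda/3}$. So more than $u/4$ are heavy with probability at most $(4e\lambda e^{-\lambda/3})^{u/4}\le n^{-2}$. Lemma 4 gives the other hypothesis. ∎

**Theorem 2.** If in addition $k\ge Cn\log\lambda/\sqrt\lambda$, the conclusions of Theorem 1 are achieved in polynomial time.

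*Proof.* Condition on $A$ and fix $h$. Take independent random signs $\sigma_{x,I}$, and set
$$W^\sigma_{xz}=\sum_I\sigma_{x,I}\,H_h(w^Y)_{(x,I),z}\in\{\pm1\},\qquad E^\sigma=q^{-1}\tilde B\circ W^\sigma-W^\sigma.$$
For every vector $v$, orthogonality of the signs gives $\|H_h(\hat w-w^Y)v\|_2^2=\mathbb E_\sigma\|E^\sigma v\|_2^2$. Hence
$$\|H_h(\hat w-w^Y)\|^2\le\mathbb E_\sigma\|E^\sigma\|^2.$$

By Lemma 2 and Markov's inequality, with probability at least $1-n^{-2}$ over $B$, all but a $1/n$ fraction of sign choices have $\|E^\sigma\|\le C\sqrt{n/q}$. Every choice has $\|E^\sigma\|\le3n$, because the row and column sums of $\tilde B$ are at most $2nq$. Thus $\mathbb E_\sigma\|E^\sigma\|^2\le C^2n/q+9n$.

So Lemma 5 applies with $\tau=O(n/\sqrt\lambda)$, except with probability $(L+3)n^{-2}\le1/(2n)$. Since $L=O(\log\lambda)$, the assumption on $k$ makes its bound at most $u$. Therefore $M$ is a $u$-sketch, and the proof of Theorem 1 applies. ∎

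In particular, $O(n\varepsilon^{-2}\log^2(1/\varepsilon))$ entries give the factor 3 on a $1-\varepsilon$ fraction of pairs in polynomial time. If we accept a larger factor, we can reduce the noise in (5) by fitting only short distances at each scale.

**Theorem 3.** Let $b=0$, and let $\ell\ge2$ be an integer. There is a polynomial time estimator that, with probability at least $1-1/n$, is $(1+2\cdot3^{\ell-2})$-accurate outside a fraction $C\ell\,\lambda^{-1+1/\ell}\log^3n$ of the pairs.

*Proof.* For a sufficiently large constant $C_1$, set
$$g=\lceil\lambda^{1/\ell}\rceil,\qquad k_0=\lceil C_1gp^{-1}\log n\rceil,\qquad k_j=k_0g^j.$$
We may assume $k_0\le n$. We use the scales $j$ with $k_j\le n$. They satisfy $j\le\ell-2$ and $j\le\log_2n$. The events invoked below have total failure probability at most $1/n$.

Let $a_j(x)$ be the $\lceil2qk_{j+1}\rceil$th smallest value that $A$ selects in row $x$. Set $a_j(x)=\infty$ if there is no such value or if $k_{j+1}>n$. By the Chernoff bounds, for all $x$ and $j$,
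$$a_j(x)\ge r_{k_{j+1}}(x),\qquad|\{z:d(x,z)<a_j(x)\}|\le5k_{j+1}.$$
Let $Y^j_{xz}=d(x,z)$ if $d(x,z)<\min\{a_j(x),a_j(z)\}$, and let $Y^j_{xz}=+\infty$ otherwise. This matrix is known on the observed pairs. It has at most $5k_{j+1}$ finite entries in each row and column.

Solve (5) for $Y^j$, using the cells built from $d$ and using $B$ in place of $\tilde B$. Infinite entries lie in no cell. Conditionally on $A$, Lemma 3 gives $\tau^2=O(k_{j+1}p^{-1}\log n)$.

The proof of Lemma 5 applies with $u=\lceil C_0p^{-1}\log n\rceil\le k_0/8$, because (6) for $d$ implies (6) for $Y^j$. Hence, for each $S$ with $|S|\ge k_j/8$, the solution is within $\delta$ of $Y^j_{x,S}$ on all but $O(gp^{-1}\log^3n)$ rows $x$.

Run steps 3 and 4 with this solution and with parameter $k_j$, taking $Z_y$ and $\rho_y$ from the original distances. Call the one-sided estimate $F_j$, and output $\min_jF_j$. As $pk_j\ge C_1\log n$, all points are regular and all uses of Lemma 1(2) succeed, at every scale.

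Fix $y$. Exclude the exceptional rows for $S_y$ at each scale, and exclude the points $x$ with $d(x,y)<r_{k_0}(y)$. This removes $O(\ell gp^{-1}\log^3n)$ points. Let $x$ be any other point.

For $z\in S_y$ we have $Y^j_{xz}\ge d(x,y)-\rho_y$. So the median argument gives $F_j(x,y)\ge d(x,y)$ for every $j$.

For the upper bound, let $\Delta_j=\max\{d(x,y),r_{k_j}(y)\}$. Take the first $j$ with $r_{k_{j+1}}(y)>3\Delta_j$. It exists because the left side is infinite at the last scale. By minimality, $\Delta_j\le3^j\Delta_0=3^jd(x,y)$. At this scale, every $z\in S_y$ satisfies
$$d(x,z)\le2\Delta_j<r_{k_{j+1}}(y)-\Delta_j\le\min\{r_{k_{j+1}}(x),r_{k_{j+1}}(z)\}.$$
Thus $Y^j_{xz}=d(x,z)$ on $S_y$. The median argument now gives $F_j(x,y)\le d(x,y)+2\Delta_j$, as required. ∎

## IV. Lower bounds

In this section $b=0$.

### A. Arbitrary estimators

Part (a) below uses a standard example from the study of distance oracles [6].

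**Theorem 4.** Let $n$ be sufficiently large. In each case, for every estimator there is a metric with the stated property.

**(a)** Let $\alpha<3$. The estimator fails to be $\alpha$-accurate at $c(1-p)n^2$ or more pairs in expectation.

**(b)** Let $\alpha<\infty$ and $\lambda\le cn$. The estimator fails to be $\alpha$-accurate at $cn^2/\lambda$ or more pairs in expectation. This holds even if it chooses entries adaptively, reading at most $\lambda n$ in expectation.

**(c)** Let $\alpha<\infty$, $p\le1/2$ and $k\le c\min\{p^{-1}\log n,\,n\}$. With probability at least $1/3$, the estimator fails to be $\alpha$-accurate at some pair with $d(x,y)\ge\max\{r_k(x),r_k(y)\}$.

**(d)** The conclusion of (c) also holds when $\alpha<5$ and $k\le c\min\{p^{-2},\,n\}$.

*Proof.* In each case we choose a random metric, so we may assume the estimator is deterministic. Fix $T>\max\{\alpha,1\}$.

**(a)** Split $V$ into two nearly equal parts, with distance 2 inside each. Give each crossing pair distance 1 or 3 by an independent fair coin. This is always a metric. At each unobserved crossing pair, any answer fails with probability at least $1/2$.

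**(b)** Give each point an independent uniform color from $m=4\lceil12\lambda\rceil$ colors. Distinct points of the same color have distance 1, and points of different colors have distance $T$. Help the estimator by revealing the color of a point once it takes part in a query with answer 1, or in $m/4$ queries.

Condition on the history and on all colors except that of an unrevealed point $x$. The color of $x$ is uniform on the colors not excluded by its queries, and at most $m/4$ are excluded. So a query with an unrevealed endpoint has answer 1 with probability at most $2/m$. The expected number of revealed points is therefore at most
$$4\lambda n/m+8\lambda n/m\le n/4.$$

Suppose $x$ is unrevealed at the end, and $y\ne x$ has a color not excluded for $x$. Under the same conditioning, $d(x,y)=1$ with probability between $1/m$ and $2/m$. So any answer at $(x,y)$ fails with probability at least $1/m$.

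By Hoeffding's inequality, except with probability $2^me^{-n/8}\le1/4$, no $m/4$ colors cover more than $n/2$ points. Hence the expected number of failures is at least $(n/2)(n/2-1)/m$.

**(c)** Form $\lfloor n/(3k)\rfloor$ groups of $3k$ points. Each group has two sides with $k$ fixed points each. Its other $k$ points are *free* and choose sides by fair coins. Distinct points on the same side of a group have distance 1, and all other distinct points have distance $T$. Every point of a group has $r_k\le1$.

Count the free points with no observed pair inside their group. If $pk\le(\log n)/12$, this count has mean
$$\mu\ge(n/6)(1-p)^{3k}\ge\sqrt n/6.$$
Two of its indicators share at most one pair, and only when they belong to the same group. So its variance is at most $\mu(1+2pk)=o(\mu^2)$.

Thus such a point exists with probability $1-o(1)$. Its side is independent of the observations. The estimate of its distance to a fixed point of its group therefore fails with conditional probability at least $1/2$.

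**(d)** Take points $x,y$ and disjoint sets $U,U'$ of $40k$ other points each. Distances are 2 inside $U$, 2 inside $U'$, and 3 between them. Choose one of two cases by a fair coin. Then choose one of the two listed options, independently and uniformly, for each $z\in U\cup U'$.

| | $d(x,y)$ | $(d(x,z),d(y,z))$ for $z\in U$ | $(d(x,z),d(y,z))$ for $z\in U'$ |
|---|---|---|---|
| Case 1 | 1 | $(1,2)$ or $(3,4)$ | $(2,1)$ or $(4,3)$ |
| Case 2 | 5 | $(1,4)$ or $(3,2)$ | $(4,1)$ or $(2,3)$ |

Each remaining point has distance 5 from every other point.

Let us check that this is a metric. The triangles $xyz$ with $z\in U\cup U'$ appear in the table and are valid. Consider a triangle formed by one of $x,y$ and two points of $U\cup U'$. If the two points lie in the same set, it has a side 2, and its other sides both lie in $\{1,3\}$ or both lie in $\{2,4\}$. Otherwise it has a side 3, a side in $\{1,3\}$ and a side in $\{2,4\}$. All of these are valid, as are the remaining triangles.

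By Hoeffding's inequality, $r_k(x),r_k(y)\le1$ except with probability $2e^{-18}$. With probability at least $1-p-80kp^2\ge0.9$, the pair $xy$ is unobserved and no $z\in U\cup U'$ is observed with both $x$ and $y$.

Given such a pattern, the observations have the same law in both cases. Indeed, each of $d(x,z)$ and $d(y,z)$ has the same marginal law in both cases, and different $z$ are independent. No answer is $\alpha$-accurate for both 1 and 5. So the failure probability is at least $0.45-2e^{-18}$. ∎

Part (d) has the right range up to a logarithm. If $k\ge Cp^{-2}\log n$, then with high probability every pair has a common observed neighbor among the $k$ points nearest to $y$. APSP is then 3-accurate whenever $d(x,y)\ge r_k(y)$.

So, for $p\le1/2$ and $k\le cn$, the best factor that can be guaranteed at all pairs with $d(x,y)\ge\max\{r_k(x),r_k(y)\}$ is
$$\begin{cases}\infty,&k\le cp^{-1}\log n,\\ 5,&Cp^{-1}\log n\le k\le cp^{-2},\\ 3,&k\ge Cp^{-2}\log n.\end{cases}$$

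### B. Efficient estimators

Theorems 1 and 2 leave a gap between the fractions $1/\lambda$ and $1/\sqrt\lambda$. We give evidence that this gap is real, using the low-degree method developed for block models in [22], [23].

A function of the observations has *degree at most $r$* if it is a sum of functions that each depend on at most $r$ pairs. Suppose $\mathbb E_1f=O((\mathbb E_0f^2)^{1/2})$ for all $f$ of degree $n^{\Omega(1)}$. This is standard evidence that two distributions $\mathbb P_0,\mathbb P_1$ cannot be distinguished with vanishing error in polynomial time. It is not a proof of hardness.

**Theorem 5.** Fix a sufficiently large $\lambda$, and let $n\to\infty$. There are distributions $\mathbb P_0,\mathbb P_1$ on partially observed matrices with the following properties.

**(a)** Let $\alpha<4$. Suppose that, for every metric, an estimator is $\alpha$-accurate at all but $cn^2/\sqrt\lambda$ pairs with probability $1-o(1)$. Then one call to it and polynomial extra time distinguish $\mathbb P_0$ from $\mathbb P_1$ with error $o(1)$.

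**(b)** Every $f$ of degree at most $c\sqrt n/\lambda$ satisfies $\mathbb E_1f\le e^{C\lambda^2}(\mathbb E_0f^2)^{1/2}$.

*Proof.* **The metric.** Let $Q$ be a power of 2 with $C_2\sqrt\lambda\le Q<2C_2\sqrt\lambda$, where $C_2$ is a large constant. Let $\Gamma$ be the additive group of $\mathbb F_Q^2$. Divide the set $\{(t,t^3):t\ne0\}$ into $N$ and $N'$ according to whether $\operatorname{Tr}(t^5)$ is 0 or 1.

No nonempty set of at most four of these elements sums to zero. This is the usual property of BCH codes. It follows from the identity
$$t_1^3+t_2^3+t_3^3+(t_1+t_2+t_3)^3=(t_1+t_2)(t_2+t_3)(t_1+t_3).$$

Let $\Gamma_1=N\cup\{0\}$ and $\Gamma_4=N'$. Let $\Gamma_2$ be the set of sums of two distinct elements of $N$, and let $\Gamma_3$ be the rest of $\Gamma$. These sets are disjoint, and
$$\Gamma_1+\Gamma_1\subseteq\Gamma_1\cup\Gamma_2,\qquad(\Gamma_1+\Gamma_2)\cap\Gamma_4=\emptyset.$$

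Give the points independent uniform types $\theta_x\in\Gamma$. For $x\ne y$, set $d(x,y)=i$ when $\theta_x+\theta_y\in\Gamma_i$. The two displayed relations rule out the triangles $(1,1,3)$, $(1,1,4)$ and $(1,2,4)$. So $d$ is a metric.

Under $\mathbb P_1$, we observe each pair of this metric with probability $2p$. Under $\mathbb P_0$, we observe at the same rate a symmetric matrix with independent entries, equal to $i$ with probability $\nu_i=|\Gamma_i|/Q^2$.

Weil's bound [24] states that $|\sum_t(-1)^{\operatorname{Tr}P(t)}|\le(\deg P-1)\sqrt Q$ when $P$ has odd degree. It gives $|N|,|N'|=Q/2+O(\sqrt Q)$. It also shows that every nontrivial character $\chi$ of $\Gamma$ sums to $O(\sqrt Q)$ over $N$ and over $N'$.

The pair sums of $N$ are distinct. Hence $|\Gamma_2|=\binom{|N|}2$ and
$$\sum_{\Gamma_2}\chi=\tfrac12\Big(\big(\textstyle\sum_N\chi\big)^2-|N|\Big)=O(Q).$$
By subtraction, $\sum_{\Gamma_3}\chi=O(Q)$. Both $\Gamma_2$ and $\Gamma_3$ have size of order $Q^2$. Let $f_i$ be the indicator of $\Gamma_i$, and let $\hat f_i(\chi)=Q^{-2}\sum_{\Gamma_i}\chi$. We have shown that
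$$\hat f_i(\chi)^2/\nu_i\le C/Q^2\quad(\chi\ne1),\qquad\nu_1,\nu_4\ge1/(3Q).\tag{7}$$

**Part (a).** Assign each observed pair to training or validation by a fair coin. Run the estimator on the training pairs, which are sampled at rate $p$. Count the validation pairs $x<y$ at which it is not $\alpha$-accurate for the observed value.

Under $\mathbb P_1$, for small enough $c$, the estimator fails on at most $n^2/(100Q)$ pairs with probability $1-o(1)$. Each non-training pair is validated independently with probability at most $2p$. So the count is below $pn^2/(20Q)$ with probability $1-o(1)$.

Under $\mathbb P_0$, no answer is accurate for both 1 and 4. By (7), given the training data, each non-training pair is counted independently with probability at least $p/(3Q)$. So the count exceeds $pn^2/(10Q)$ with probability $1-o(1)$.

**Part (b).** The likelihood ratio is $\mathbb E_\theta\prod_{x<y}(1+\xi^\theta_{xy})$. Here $\xi^\theta_{xy}$ is zero if the pair is missing, and it equals $f_i(\theta_x+\theta_y)/\nu_i-1$ if the value $i$ is observed. For fixed $\theta$, these variables are independent and centered under $\mathbb P_0$.

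So the projection of the likelihood ratio onto functions of degree at most $r$ has squared norm $\sum_H\Phi(H)$. The sum runs over all sets $H$ of at most $r$ unordered pairs, and
$$\Phi(H)=\mathbb E_{\theta,\theta'}\prod_{xy\in H}\kappa(\theta_x+\theta_y,\theta'_x+\theta'_y),\qquad\kappa(g,g')=2p\Big(\sum_i\frac{f_i(g)f_i(g')}{\nu_i}-1\Big),$$
where $\theta'$ is an independent copy of $\theta$.

The Fourier coefficient $\hat\kappa(\chi,\chi')$ vanishes if either character is trivial. Otherwise (7) gives $|\hat\kappa(\chi,\chi')|\le\beta/n$ with $\beta=O(\lambda/Q^2)$. Choose $C_2$ so that $\beta\le1/(2e)$.

Now $\Phi$ is multiplicative over connected components. Let $H$ be connected, with $v$ vertices and $v+j$ edges, and expand each factor $\kappa$ in characters of $\Gamma^2$. A term survives the expectation only if the characters at each vertex multiply to the trivial character.

There are $Q^{4(j+1)}$ such assignments, since the characters off a spanning tree determine the others. For a tree only the trivial assignment survives, so $\Phi(H)=0$. For $j\ge0$,
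$$|\Phi(H)|\le Q^{4(j+1)}(\beta/n)^{v+j}.$$
By Cayley's formula, the number of such $H$ is at most $\binom nvv^{v-2}v^{2(j+1)}\le(en)^vv^{2j}$.

If $r\le\sqrt n/Q^2$, the connected graphs therefore contribute at most
$$Q^4\sum_{v=3}^r(e\beta)^v\sum_{j\ge0}\big(\beta Q^4v^2/n\big)^j\le Q^4.$$
Hence $\sum_H\Phi(H)\le\exp(Q^4)$. The Cauchy–Schwarz inequality completes the proof. ∎

## V. Conclusion and Future Work

A distance matrix does not need low rank or low dimension to be completed approximately. For every metric, uniformly random entries give the accuracy of landmarks at a nearly optimal sampling cost. The best factors are exactly 3 for most pairs and, over a wide range of $k$, exactly 5 for all pairs beyond the $k$ nearest neighbors.

Several questions remain. We do not know whether the factor $\log\lambda$ in Theorem 1(a) is needed, or whether the square root in Corollary 1 can be removed. The factor in Theorem 3 grows exponentially with $\ell$, and we have no matching lower bound. Finally, our results are theoretical, and the program (5) is large. A sketch computable in time nearly linear in the number of observations would make the method usable on large data sets.
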